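\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcommand{\PoS}{{\sf PoS}}
\newcommand{\DoI}{{\sf DoI}}
\newcommand{\OPT}{{\sf OPT}}

\title{One Missing Neighbor Matters: The Price of Stability of\\
Tolerant Single-Peaked Swap Schelling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Single-Peaked Swap Schelling Games, agents of two types occupy the $n$ nodes of a graph and trade places, each hoping for a neighborhood with a $\Lambda$-fraction of her own type. For tolerant agents, that is, for $\Lambda\le 1/2$, the best known general bound on the Price of Stability with respect to the degree of integration is $O(\min\{\Delta,1/\Lambda\})$, where $\Delta$ is the maximum degree. It is the same for regular and for almost regular graphs. We ask whether a difference of one between node degrees affects the quality of the best equilibrium of tolerant agents, and we find that its effect is unbounded. On $\delta$-regular graphs with $\delta\ge2$, the Price of Stability is at most $2\delta/(\delta+2)$, and this value is attained for every $\delta$ and every $\Lambda<1/\delta$. On almost regular graphs, it is below $2$ if $\Lambda\ge\Delta/(\Delta^2+\Delta-1)$, whereas for every smaller peak its worst-case value is $(1/2+o(1))\sqrt\Delta$. So the worst case for a given peak is $(1/2+o(1))/\sqrt\Lambda$ as $\Lambda\to0$. If both $\Lambda\Delta$ and $n/\Delta$ tend to infinity, the bound on almost regular graphs improves to $e/(e-1)+o(1)$, and no smaller constant is valid for all peaks.
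\end{abstract}

\section{Introduction}

A city can be segregated although none of its residents wants it to be. \citet{Schelling71} demonstrated this with agents of two types who relocate according to the composition of their neighborhoods, and his model has since become the basis of a family of strategic games on graphs. In the variant of \citet{BBLM22}, the agents actively look for mixed neighborhoods: utility is highest when a $\Lambda$-fraction of the neighborhood has the agent's own type, and it is zero in a homogeneous neighborhood.

Consider a planner who wants as many of these agents as possible to have a neighbor of the other type. Her plan lasts only if no two agents want to trade places, and the Price of Stability measures how much integration this requirement costs her. The natural setting for this question is that of tolerant agents, meaning $\Lambda\le1/2$, on almost regular graphs, in which degrees differ by at most one. There, \citet{BBLM22} prove that equilibria always exist and that the Price of Stability is $O(1/\Lambda)$.

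Neither of these results distinguishes regular from almost regular graphs. This is plausible, since one neighbor more or less hardly changes the composition of a large neighborhood. In this paper we ask whether the two classes really are equally good for the planner. They are not. On regular graphs she always keeps more than half of the optimum, however small the peak is. On almost regular graphs the same is true down to an explicit value of the peak. Immediately below it, her worst-case loss jumps to a factor of about $\sqrt\Delta/2$.

\paragraph{Model}
We use the model of \citet{BBLM22}. Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes. We write $N(v)$ for the set of neighbors of $v$, $N[v]=N(v)\cup\{v\}$, and $\delta(v)=|N(v)|$. The minimum and maximum degree are $\delta$ and $\Delta$, and $\alpha(G)$ is the independence number. The graph is \emph{almost regular} if $\Delta-\delta\le1$. In this case a node is \emph{high} if it has degree $\Delta$ and \emph{low} otherwise. In a regular graph all nodes are high.

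A set $S\subseteq V$ \emph{dominates} the nodes of $N[S]=\bigcup_{v\in S}N[v]$. We let $U(S)=V\setminus N[S]$, and $S$ is \emph{dominating} if $U(S)=\emptyset$. Further, $k_S(v)=|N(v)\cap S|$, and $m(S)$ is the number of edges inside $S$. A \emph{$b$-set} is a set of exactly $b$ nodes.

In the game $(G,b,\Lambda)$ there are $b$ blue and $n-b$ red agents, with $1\le b\le n/2$, one on each node. Agents of the same color are interchangeable, so we identify a \emph{strategy profile} with its $b$-set $S$ of blue nodes. The \emph{fraction} of the agent on $v$ is the share of the nodes in $N[v]$ that have her color. An agent with fraction $x$ has utility $p(x)$. The function $p$ is strictly increasing on $[0,\Lambda]$, with $p(0)=0$, and satisfies
\[
p(x)=p(\rho(1-x))\quad\text{for }x\in[\Lambda,1],\qquad\text{where }\rho=\frac{\Lambda}{1-\Lambda}.
\]
An agent is \emph{above the peak} if $x>\Lambda$ and \emph{segregated} if $x=1$. Exactly the segregated agents have utility zero. \emph{Throughout the paper we assume $0<\Lambda\le1/2$.} No result depends on the choice of $p$.

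A \emph{swap} exchanges the positions of two agents of different colors, and it is \emph{profitable} if both strictly gain. A profile without profitable swaps is a \emph{swap equilibrium} (SE). The \emph{degree of integration} $\DoI(S)$ is the number of non-segregated agents, and $\OPT$ is its maximum over all profiles. The \emph{Price of Stability} (PoS) is
\[
\PoS(G,b,\Lambda)=\frac{\OPT}{\max\{\DoI(S): S\text{ is a SE}\}}.
\]

\paragraph{Related Work}
Strategic versions of Schelling's model with monotone utilities go back to \citet{CLM18} and \citet{E+19}. The degree of integration is due to \citet{AEGISV21}, and almost regular graphs were studied for monotone utilities by \citet{BBLM20}.

The closest work is that of \citet{BBLM22}.\footnote{Numbers of lemmas and theorems refer to its arXiv version of April 2022.} On almost regular graphs they bound the PoS by $\min\{\Delta+1,O(1/\Lambda)\}$, using nested $k$-cuts of an optimal profile. They give PoS lower bounds for general and for bipartite graphs, but none for almost regular ones. \citet{FLMS23} study the same utilities when agents jump to empty nodes. For that game they bound the PoS in terms of $\Delta/\delta$ if the graph has a large independent set. \citet{NSV23} consider jump games in which utility decreases with the fraction of same-type neighbors, as it does in our game when the peak is very small. We are not aware of any later improvement of the PoS bounds for the single-peaked swap game.

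Our proofs concern partial domination \citep{CHLL17} by independent sets. \citet{KST21} show that in a $\delta$-regular graph with $\delta\ge3$, a smallest independent dominating set is at most $\delta/2$ times as large as a smallest dominating set; see \citet{CCP21} and \citet{BV26} for further bounds. These results compare the sizes of two sets that dominate all nodes. We need to compare the numbers of nodes dominated by two sets of the same size. The constant $1-1/e$ is familiar from maximum coverage, as is the idea of hiding a perfect cover among random-like sets \citep{Feige98}.

\paragraph{Our Contribution}
We determine the worst-case PoS for tolerant agents as a function of the degree, exactly on regular graphs and up to lower-order terms on almost regular graphs. Table~\ref{tab} lists the results. The threshold that appears in it is
\[
\lambda_\Delta=\frac{\Delta}{\Delta^2+\Delta-1},\qquad\text{with}\quad \frac1{\Delta+1}<\lambda_\Delta<\frac1\Delta\quad\text{for }\Delta\ge2.
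\]

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}llll@{}}
\toprule
graph class & peak & upper bound & lower bound\\
\midrule
$\delta$-regular, $\delta\ge2$ & any & $\frac{2\delta}{\delta+2}$ (Thm.~\ref{thm:reg}) & $\frac{2\delta}{\delta+2}$ if $\Lambda<\frac1\delta$ (Thm.~\ref{thm:reglb})\\
almost regular & $\Lambda\ge\lambda_\Delta$ & $<2$ (Thm.~\ref{thm:above}) & $\frac{2\Delta}{\Delta+2}$ if $\Lambda<\frac1\Delta$ (Thm.~\ref{thm:reglb})\\
 & $\Lambda<\lambda_\Delta$ & $\frac{\sqrt\Delta}2+O(\Delta^{1/4})$ (Thm.~\ref{thm:below}) & $\frac{\sqrt\Delta}2-O(1)$ (Thm.~\ref{thm:belowlb})\\
 & $\Lambda\ge\frac1\Delta$ & $\frac e{e-1}+O(\frac1{\Lambda\Delta}+\frac\Delta n)$ (Thm.~\ref{thm:large}) & $\frac e{e-1}-\epsilon$ if $\Lambda\le\Lambda_0(\epsilon)$ (Thm.~\ref{thm:largelb})\\
 & $\Lambda=\frac12$ & $1.31+O(\frac1\Delta+\frac\Delta n)$ (Thm.~\ref{thm:large}) & \\
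any, $b\le\alpha(G)$ & $\Lambda\ge\frac1{\delta+1}$ & $<1+\frac\Delta\delta$ (Cor.~\ref{cor:general}) & \\
\bottomrule
\end{tabular}
\caption{Bounds on the PoS. All rows assume $\Lambda\le1/2$.}\label{tab}
\end{table}

In particular, the known dependence on $1/\Lambda$ disappears on regular graphs, and on almost regular graphs it becomes $(1/2+o(1))/\sqrt\Lambda$ (Corollary~\ref{cor:peak}). Our lower bound for cubic graphs also corrects the claim of \citet[Theorem~12]{BBLM22} that the PoS is $1$ on almost regular graphs with $\Delta\le3$ for all $\Lambda\le1/2$.

The lower bounds in the first three rows use peaks below $1/\Delta$, that is, agents who would like to have no neighbor of their own type. We therefore also study agents who want many such neighbors. In a city that is much larger than a neighborhood, the bound then improves from $2$ to $e/(e-1)+o(1)$. This constant is approached by small peaks that do not depend on the degree.

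\section{Preliminaries}

This section relates equilibria to independent sets. The segregated red agents of a profile $S$ are those on $U(S)$. Hence $\DoI(S)\le|N[S]|$, with equality if no blue agent is segregated, for example if $S$ is independent. Counting the edges that leave $S$ gives
\begin{equation}\label{eq:opt}
\DoI(S)\le(\Delta+1)b-2m(S),\qquad\text{and so}\qquad \OPT\le M:=\min\{n,(\Delta+1)b\}.
\end{equation}
The number of monochromatic edges is
\begin{equation}\label{eq:phi}
\Phi(S)=|E|-\sum_{v\in S}\delta(v)+2m(S).
\end{equation}

\begin{observation}\label{obs}
For $0\le x<x'\le1$, we have $p(x)>p(x')$ if and only if $x>\rho(1-x')$.
\end{observation}
\begin{proof}
Let $g(x)=\min\{x,\rho(1-x)\}$. Then $g(x)\in[0,\Lambda]$ and $p(x)=p(g(x))$, so $p$ and $g$ order the fractions in the same way. If $x>\rho(1-x')$, then $g(x)>\rho(1-x')\ge g(x')$. Otherwise $g(x)\le x\le g(x')$.
\end{proof}

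\noindent The next lemma collects the only results on the game that we use without proof.

\begin{lemma}[{\citealp[Lemmas 1 and 4, Theorem 1 and its proof, Theorem 4]{BBLM22}}]\label{lem:known}
(a) On an almost regular graph, both agents of a profitable swap are above the peak before it, and the swap strictly decreases $\Phi$. In particular, a SE exists.
(b) On any graph, if $\Lambda\ge1/(\delta+1)$, then every independent $b$-set is a SE.
\end{lemma}

\noindent Large minorities are harmless. The following argument is that of \citet[Theorem~13]{BBLM22}. We repeat it because their statement also assumes a lower bound on $\Lambda$.

\begin{lemma}\label{lem:alpha}
If $G$ is almost regular and $b>\alpha(G)$, then $\PoS(G,b,\Lambda)=1$.
\end{lemma}
\begin{proof}
A profile minimizing $\Phi$ is a SE by Lemma~\ref{lem:known}(a). Suppose that it has a segregated agent, on node $v$. The other color class is not independent, so it has a node $w$ with a neighbor of the same color as $w$. The nodes $v$ and $w$ are not adjacent, and exchanging their colors changes $\Phi$ by at most $-\delta(v)+\delta(w)-2<0$, a contradiction. So the profile has $\DoI=n$.
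\end{proof}

\noindent We now determine which independent sets are stable. This is where the threshold comes from.

\begin{lemma}\label{lem:char}
Let $G$ be almost regular. An independent $b$-set $S$ fails to be a SE if and only if $\Lambda<\lambda_\Delta$ and some low node of $S$ has a high neighbor $w$ with $k_S(w)=1$.
\end{lemma}
\begin{proof}
Consider a profitable swap between $v\in S$ and $w\notin S$, and let $\ell$ be the number of neighbors of $w$ in $S\setminus\{v\}$. By \eqref{eq:phi} it changes $\Phi$ by $\delta(v)-\delta(w)+2\ell$, which is negative by Lemma~\ref{lem:known}(a). So $\ell=0$, $v$ is low and $w$ is high. Moreover, $v$ and $w$ are adjacent, as otherwise the red agent would be segregated on $v$.

It remains to decide when a swap of this form is profitable. As a low node exists, $\Delta\ge2$. The fraction of the red agent falls from $\Delta/(\Delta+1)$ to $(\Delta-1)/\Delta\ge1/2$, so she gains. The fraction of the blue agent falls from $1/\Delta$ to $1/(\Delta+1)$. By Observation~\ref{obs} she gains if and only if $\rho<\Delta/(\Delta^2-1)$, which is equivalent to $\Lambda<\lambda_\Delta$.
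\end{proof}

\noindent For the lower bounds we need a partial converse. On regular graphs it is implicit in \citet[Theorem~6]{BBLM22}.

\begin{lemma}\label{lem:forced}
Let $G$ be almost regular with $\Delta\ge2$, and let $\Lambda<1/\Delta$. Every SE $S$ with $U(S)\neq\emptyset$ is independent.
\end{lemma}
\begin{proof}
Otherwise, let a blue agent with a blue neighbor swap with a segregated red agent. The red agent obtains positive utility. The fraction of the blue agent falls from some $x'\ge2/(\Delta+1)$ to some $x\in\{1/(\Delta+1),1/\Delta\}$. Since $\rho<1/(\Delta-1)$, we have $\rho(1-x')<1/(\Delta+1)\le x$. So she gains as well, by Observation~\ref{obs}.
\end{proof}

\section{Price of Stability on Regular Graphs}

By Lemma~\ref{lem:char}, all independent $b$-sets of a regular graph are equilibria. In this section we show that one of them dominates many nodes.

\paragraph{Independent Sets of Prescribed Size}
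The next two lemmas hold for arbitrary graphs. A greedy construction can get stuck in a maximal independent set before all $b$ blue agents are placed. The first lemma shows that whenever this is possible, some independent $b$-set is nearly dominating. Passing to an extremal common part of two maximal independent sets is a device from the theory of well-covered graphs \citep{CST96,CER98}.

\begin{lemma}\label{lem:gap}
If $b\le\alpha(G)$ and some maximal independent set has fewer than $b$ nodes, then there is an independent $b$-set $I$ with $|U(I)|\le\Delta-2$. It satisfies
\[
\frac{n}{|N[I]|}\le1+\frac{\Delta-2}{\delta+2}.
\]
\end{lemma}
\begin{proof}
Call a maximal independent set \emph{small} if it has fewer than $b$ nodes and \emph{large} otherwise. Both kinds exist. Let $T$ be inclusion-maximal among the sets that are contained both in a small set and in a large set, and let $X\supseteq T$ be small and $Y\supseteq T$ be large.

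For $u\in U(T)$, the maximal independent sets containing $T\cup\{u\}$ are either all small or all large, by the choice of $T$. Partition $U(T)$ accordingly into $A$ and $B$. Every node of $A$ is adjacent to every node of $B$, since a non-adjacent pair together with $T$ would extend to a set that is both small and large.

We have $X\setminus T\subseteq A$ and $Y\setminus T\subseteq B$. Also $T\ne X$, because the maximal independent set $X$ is not a proper subset of $Y$. Hence $|T|\le b-2$ and $A\neq\emptyset$, and the latter gives $|B|\le\Delta$. Take a $b$-set $I$ with $T\subseteq I\subseteq Y$. It contains at least two nodes of $B$ and so dominates $A$. Thus $U(I)\subseteq B\setminus I$ has at most $\Delta-2$ nodes. The last claim follows from $|N[I]|\ge b+\delta\ge\delta+2$.
\end{proof}

\begin{lemma}\label{lem:greedy}
If every maximal independent set has at least $b$ nodes, then there is an independent $b$-set $I$ with
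\[
|N[I]|\ge b+\frac{\delta}{\delta+\Delta}\,M.
\]
\end{lemma}
\begin{proof}
For $t=1,\dots,b$, let $U_t=U(\{v_1,\dots,v_{t-1}\})$, which is nonempty by assumption, and choose a node $v_t\in U_t$ with the most neighbors in $U_t$. Let $C_t$ be the set of these neighbors and $g_t=|C_t|$. Then $\Delta\ge g_1\ge\dots\ge g_b=:\gamma$. The set $I=\{v_1,\dots,v_b\}$ is independent, and $c:=|N[I]|=b+\sum_tg_t$. If $\gamma\ge\delta$, then $c\ge b+\delta b$, which suffices as $M\le(\delta+\Delta)b$. So let $\gamma<\delta$.

We count the edges between $C=\bigcup_tC_t$ and $V\setminus C=I\cup U(I)$. Each node of $I$ has at least $\delta$ neighbors in $C$. Each node of $U(I)\subseteq U_b$ has no neighbor in $I$ and at most $\gamma$ in $U(I)$, so it has at least $\delta-\gamma$ in $C$. A node of $C_t$ is not adjacent to any of $v_1,\dots,v_{t-1}$. Hence its neighbors in $I\cup U(I)$ all lie in $U_t$, and by the choice of $v_t$ there are at most $g_t$ of them. Using $(\Delta-g_t)(g_t-\gamma)\ge0$, we obtain
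\[
\delta b+(\delta-\gamma)(n-c)\le\sum_tg_t^2\le(\Delta+\gamma)(c-b)-\Delta\gamma b.
\]
This rearranges to
\[
(\delta+\Delta)(c-b)\ge(\delta-\gamma)n+\gamma(\Delta+1)b\ge\delta M.\qedhere
\]
\end{proof}

\noindent Together with Lemma~\ref{lem:known}(b), the two lemmas give a bound for all graphs.

\begin{corollary}\label{cor:general}
For any game with $b\le\alpha(G)$ and $1/(\delta+1)\le\Lambda\le1/2$, we have $\PoS(G,b,\Lambda)<1+\Delta/\delta$.
\end{corollary}

\paragraph{The Exact Bound}
We first prove the upper bound and then show that it is attained for every degree.

\begin{theorem}\label{thm:reg}
For any game on a $\delta$-regular graph with $\delta\ge2$ and $\Lambda\le1/2$, we have $\PoS(G,b,\Lambda)\le\frac{2\delta}{\delta+2}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:alpha} we may assume $b\le\alpha(G)$. By Lemma~\ref{lem:char} it suffices to find an independent $b$-set that dominates at least $\frac{\delta+2}{2\delta}\OPT$ nodes. If some maximal independent set has fewer than $b$ nodes, Lemma~\ref{lem:gap} provides one. So assume that all of them have at least $b$ nodes.

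If $\OPT\le\delta b$, the set from Lemma~\ref{lem:greedy} dominates at least $\OPT/\delta+\OPT/2$ nodes, as required.

If $\OPT>\delta b$, we thin out an optimal profile $S^*$, as \citet{KST21} do with a dominating set. By \eqref{eq:opt}, $m(S^*)<b/2$. Let $I_0$ be a maximal independent subset of $S^*$ and $r=b-|I_0|$. Each of the $r$ omitted nodes has a neighbor in $I_0$, and therefore at most $\delta-1$ neighbors outside $S^*$. It follows that $r\le m(S^*)$ and $|N[I_0]|\ge\OPT-(\delta-1)r$. Now add $r$ nodes, each undominated at the time when it is added. This is possible by our assumption, and each addition dominates at least one new node. The resulting independent $b$-set dominates at least
\[
\OPT-(\delta-2)r\ge\OPT-\frac{\delta-2}{2}\cdot\frac{\OPT}{\delta}=\frac{\delta+2}{2\delta}\OPT
\]
nodes.
\end{proof}

\begin{theorem}\label{thm:reglb}
Let $\delta\ge2$ and $\Lambda<1/\delta$. Then $\PoS(K_{\delta,\delta},2,\Lambda)=\frac{2\delta}{\delta+2}$. Moreover, there are games with peak $\Lambda$ on arbitrarily large $\delta$-regular graphs whose PoS is at least $2-O(1/\delta)$.
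\end{theorem}
\begin{proof}
On $K_{\delta,\delta}$, two blue agents on the same side give $\DoI=\delta+2$, and this profile is a SE by Lemma~\ref{lem:char}. On opposite sides they give $\DoI=2\delta$. In the latter profile, let a blue agent swap with an adjacent red agent. Her fraction falls from $\frac2{\delta+1}$ to $\frac1{\delta+1}$, and that of the red agent falls from $\frac\delta{\delta+1}$ to $\frac{\delta-1}{\delta+1}$. As $\rho<1/(\delta-1)$, both gain by Observation~\ref{obs}. This proves the first claim.

For the second claim, take a connected $\delta$-regular graph on $r>\delta$ nodes. Replace each node by a \emph{block} $K_{\delta,\delta-1}$, attaching its $\delta$ edges to distinct nodes of the larger side. The new graph is connected and $\delta$-regular, with $n=(2\delta-1)r$. Let $b=\lfloor(n-1)/(\delta+1)\rfloor$, so that $2r(1-O(1/\delta))\le b<2r$. Placing two adjacent blue agents in each of $\lfloor b/2\rfloor$ blocks, and a possible last one in another block, shows that
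\[
\OPT\ge(2\delta-3)\lfloor b/2\rfloor\ge2\delta r(1-O(1/\delta)).
\]
Since $(\delta+1)b<n$, every SE is independent by Lemma~\ref{lem:forced}. So the blue nodes of a block lie on one side of it, and they dominate at most $\delta$ red nodes of that block. Each blue node has at most one neighbor outside its block. Hence every SE has $\DoI\le\delta r+2b\le(\delta+4)r$.
\end{proof}

\noindent For $\Lambda<1/3$ we get $\PoS(K_{3,3},2,\Lambda)=6/5$, so Theorem~12 of \citet{BBLM22} needs a lower bound on the peak. The proof of their Lemma~8 infers $x_r<x_b$ from $(x_b+1)/(x_b+x_r+2)>\Lambda$. This step is valid for $\Lambda=1/2$ but not for smaller peaks. The results quoted in Lemma~\ref{lem:known} do not depend on it.

\section{Price of Stability on Almost Regular Graphs}

In this section we allow the degrees to differ by one, and we show that the worst-case PoS jumps at $\Lambda=\lambda_\Delta$.

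\paragraph{Peaks at or above the Threshold}
Here almost regular graphs behave like regular ones.

\begin{theorem}\label{thm:above}
For any game on an almost regular graph with $\lambda_\Delta\le\Lambda\le1/2$, we have $\PoS(G,b,\Lambda)<2$.
\end{theorem}
\begin{proof}
As $\lambda_1=1$, we have $\Delta\ge2$. By Theorem~\ref{thm:reg} and Lemma~\ref{lem:alpha} we may assume $\delta=\Delta-1$ and $b\le\alpha(G)$. All independent $b$-sets are equilibria by Lemma~\ref{lem:char}. If Lemma~\ref{lem:gap} applies, the PoS is at most $1+\frac{\Delta-2}{\Delta+1}<2$. Otherwise Lemma~\ref{lem:greedy} gives a SE whose $\DoI$ is at least
\[
\Bigl(\frac1{\Delta+1}+\frac{\Delta-1}{2\Delta-1}\Bigr)M=\Bigl(\frac12+\frac1{\Delta+1}-\frac1{4\Delta-2}\Bigr)M>\frac M2.\qedhere
\]
\end{proof}

\paragraph{Peaks below the Threshold}
Now a blue agent on a low node moves to a high neighbor if she would have no blue neighbor there, even if the move leaves many red agents segregated. We adapt the greedy rule to prevent this.

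\begin{theorem}\label{thm:below}
For any game on an almost regular graph with $\Lambda\le1/2$, we have $\PoS(G,b,\Lambda)\le\frac12\sqrt\Delta+O(\Delta^{1/4})$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:alpha} we may assume $b\le\alpha(G)$. We build sets $I_t=\{v_1,\dots,v_t\}$, starting with $I_0=\emptyset$. Let $U_t=U(I_{t-1})$. A node $v\in U_t$ is \emph{available} in step $t$ if $I_{t-1}\cup\{v\}$ is contained in an independent $b$-set. An available node is \emph{eligible} if it is high or has no available high neighbor. In each step $t\le b$ some node is available, and therefore some node is eligible. Let $v_t$ be an eligible node with the largest number $g_t$ of neighbors in $U_t$.

The set $I=I_b$ is a SE. Indeed, suppose that a low node $v_t$ has a high neighbor $w$ with $k_I(w)=1$. Then $(I\setminus\{v_t\})\cup\{w\}$ is an independent $b$-set. So $w$ was available in step $t$, and $v_t$ was not eligible. Hence there is no such pair, and Lemma~\ref{lem:char} applies.

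Let $c=\DoI(I)=b+\sum_ig_i$ and $R=M/c$, so that the PoS is at most $R$. Let $\gamma=\min_ig_i$, and fix a step $t$ with $g_t=\gamma$. Then $R\le(\Delta+1)/(\gamma+1)$. We may therefore assume that $\Delta\ge256$, $\gamma<2\sqrt\Delta$ and $R>3$. Let $F$ be the set of nodes that are eligible in step $t$, and let $A$ consist of the high nodes in $F$. We bound $|A|$ from both sides.

Every $u\in U(I)$ is available in step $t$, because $I_{b-1}\cup\{u\}$ is independent. So $u$ lies in $F$ or has a neighbor in $A$. Each node of $F$ has at most $\gamma$ neighbors in $U_t$, which gives $n-c\le|F|+\gamma|A|$. For the same reason, each node of $F$ has at least $\Delta-1-\gamma\ge\Delta/2$ neighbors in $N[I_{t-1}]$. Counting these edges yields $|F|\le2c$. Thus
\begin{equation}\label{eq:A1}
\gamma|A|\ge n-3c.
\end{equation}

Let $\theta=\Delta^{3/4}>\gamma$, and let $s\le t$ be the first step with $g_s\le\theta$. The nodes of $A$ are available in step $s$ too, and since they are high, they are eligible in that step. So each of them has at most $\theta$ neighbors in $U_s$, and none in $I_{s-1}$. It therefore has at least $\Delta-\theta$ neighbors among the $\sum_{i<s}g_i$ nodes of $N[I_{s-1}]\setminus I_{s-1}$. Counting these edges gives $\sum_{i<s}g_i\ge(1-\theta/\Delta)|A|$. Moreover, $g_i-\gamma\ge(1-\gamma/\theta)g_i$ for $i<s$. With $\eta=3\Delta^{-1/4}\le3/4$, we get
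\begin{equation}\label{eq:A2}
c\ge\gamma b+\sum_{i<s}(g_i-\gamma)\ge\gamma b+\Bigl(1-\frac\gamma\theta\Bigr)\Bigl(1-\frac\theta\Delta\Bigr)|A|\ge\gamma b+(1-\eta)|A|.
\end{equation}

From \eqref{eq:A2}, the inequality $(x+y)^2\ge4xy$ and \eqref{eq:A1}, it follows that
\[
c^2\ge4(1-\eta)\,b\,(n-3c)\ge\frac{4(1-\eta)}{\Delta+1}\,M(M-3c).
\]
So $R(R-3)\le\frac{\Delta+1}{4(1-\eta)}$, and hence $R\le3+\frac12\sqrt{\frac{\Delta+1}{1-\eta}}=\frac12\sqrt\Delta+O(\Delta^{1/4})$.
\end{proof}

\noindent This bound is tight, including the factor $1/2$.

\begin{theorem}\label{thm:belowlb}
For every $\Delta\ge9$ there are an almost regular graph $G$ with maximum degree $\Delta$ and a number $b$ such that $\PoS(G,b,\Lambda)\ge\frac12\sqrt\Delta-O(1)$ for all $\Lambda<\lambda_\Delta$.
\end{theorem}
\begin{proof}
Choose $t\in\{\lfloor\sqrt\Delta\rfloor,\lfloor\sqrt\Delta\rfloor+1\}$ such that $h=\Delta-t$ is even. Then $h\ge t\ge3$. The graph has nodes $x_i$, $y_i$ and $z_{ij}$ for $1\le i\le h$ and $1\le j\le t$. We view the $z_{ij}$ as an array with $h$ rows and $t$ columns. The edges are as follows.
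\begin{itemize}
\item Every $x_i$ is adjacent to every $y_{i'}$.
\item Row $i$ is a clique, and all its nodes are adjacent to $x_i$ and $y_i$.
\item Every column is a clique from which a perfect matching has been removed.
\end{itemize}
The nodes $x_i$ and $y_i$ have degree $h+t=\Delta$, and the nodes $z_{ij}$ have degree $2+(t-1)+(h-2)=\Delta-1$. Let $b=t-1$. Placing the blue agents in distinct columns shows that $\OPT\ge(t-1)(h-1)$.

Let $S$ be a SE. As $b<t\le h$, some column $j$ has no blue node, and for some $i$ the nodes $x_i$, $y_i$ and all of row $i$ are red. Then $z_{ij}\in U(S)$, so $S$ is independent by Lemma~\ref{lem:forced}. By symmetry we may thus assume that none of $y_1,\dots,y_h$ is blue. If some row $i'$ contained a blue node, this low node would be the only blue neighbor of the high node $x_{i'}$, contrary to Lemma~\ref{lem:char}. Hence $S\subseteq\{x_1,\dots,x_h\}$ and $\DoI(S)=b+h+bt=h+t^2-1$. We conclude that
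\[
\PoS(G,b,\Lambda)\ge\frac{(t-1)(h-1)}{h+t^2-1}=\frac{\sqrt\Delta}2-O(1).\qedhere
\]
\end{proof}

\noindent Putting the removed matchings back makes this graph regular, and then its PoS is below $2$ by Theorem~\ref{thm:reg}. So one missing edge at each low node is responsible for the unbounded loss. In terms of the peak alone, we obtain the following.

\begin{corollary}\label{cor:peak}
The supremum of $\PoS(G,b,\Lambda)$ over all almost regular graphs $G$ and all $b$ is $(1/2+o(1))/\sqrt\Lambda$ as $\Lambda\to0$.
\end{corollary}
\begin{proof}
If $\Lambda\ge\lambda_\Delta$, apply Theorem~\ref{thm:above}. Otherwise $\Delta<1/\Lambda$, and Theorem~\ref{thm:below} gives the upper bound. For the lower bound, apply Theorem~\ref{thm:belowlb} with $\Delta=\lfloor1/\Lambda\rfloor-1$, for which $\Lambda\le1/(\Delta+1)<\lambda_\Delta$.
\end{proof}

\section{Price of Stability with Large Neighborhoods}

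In this section we consider almost regular graphs on which the agents want many neighbors of their own type. Call a set $S$ \emph{sparse} if $k_S(v)+1\le\Lambda\Delta$ for all $v\in S$. Since $|N[v]|\ge\Delta$, no blue agent of a sparse $b$-set is above the peak. By Lemma~\ref{lem:known}(a), such a set is a SE, and it has $\DoI(S)=|N[S]|$.

\paragraph{Upper Bounds}
As before, we have to place exactly $b$ blue agents. The next lemma does this at a small cost.

\begin{lemma}\label{lem:complete}
Let $G$ be almost regular, $\Lambda\ge1/\Delta$ and $b\le\alpha(G)$. For every sparse set $S$ with $|S|\le b$, there is a SE whose $\DoI$ is at least $\min\{|N[S]|,\,n-2\Delta\}$.
\end{lemma}
\begin{proof}
A sparse set stays sparse if we delete a node or add an undominated node. Add undominated nodes to $S$, one at a time. If the size reaches $b$, we are done. Otherwise there is a sparse dominating set with fewer than $b$ nodes. Fix an independent $b$-set $J$. Among the sparse dominating sets with fewer than $b$ nodes, let $D$ have the largest intersection with $J$, and let $j\in J\setminus D$.

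We modify $D$ in rounds, as long as $j$ has a neighbor in the current set. In each round we delete one such neighbor $v$. We then add undominated nodes outside $N[j]$, one at a time, until none is left. After the last round $j$ is undominated, and we add it.

All sets that occur are sparse. The final one is dominating. It also has more nodes of $J$ than $D$ has, since only neighbors of $j$ were deleted. By the choice of $D$, it has at least $b$ nodes. The size changes by one in each operation, so one of the sets that occur has exactly $b$ nodes. During a round, all undominated nodes lie in $N[j]\cup N[v]$, which has at most $2\Delta$ nodes because $j$ and $v$ are adjacent. So this sparse $b$-set dominates at least $n-2\Delta$ nodes.
\end{proof}

\begin{theorem}\label{thm:large}
For any game on an almost regular graph with $1/\Delta\le\Lambda\le1/2$, we have
\[
\PoS(G,b,\Lambda)\le\frac e{e-1}+O\Bigl(\frac1{\Lambda\Delta}+\frac\Delta n\Bigr).
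\]
For $\Lambda=1/2$, the constant $e/(e-1)$ can be replaced by $1.31$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:above} we may assume that $\Lambda\Delta$ and $n/\Delta$ exceed a large absolute constant, and by Lemma~\ref{lem:alpha} that $b\le\alpha(G)$. By Lemma~\ref{lem:complete} it suffices to find a sparse set of at most $b$ nodes that dominates enough nodes. Let $\tau=\Delta b/\OPT$. By \eqref{eq:opt}, $\tau\ge\Delta/(\Delta+1)$.

Draw $r=\min\{b,\lceil2\,\OPT/\Delta\rceil\}$ nodes independently and uniformly at random. The expected number of dominated nodes is at least
\[
n\bigl(1-e^{-r\Delta/n}\bigr)\ge\OPT\bigl(1-e^{-r\Delta/\OPT}\bigr)\ge\OPT\bigl(1-e^{-\min\{\tau,2\}}\bigr),
\]
because $x(1-e^{-r\Delta/x})$ increases with $x$. Discard every draw that is adjacent to more than $\Lambda\Delta-1$ other draws. The remaining set is sparse. By Markov's inequality, a given draw is discarded with probability at most $\frac{(r-1)\Delta}{n(\Lambda\Delta-1)}$. We have $r(r-1)\le2(r-1)^2$ and $(r-1)\Delta\le2\,\OPT$. So the expected number of dominated nodes lost by discarding is at most
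\[
(\Delta+1)\,r\,\frac{(r-1)\Delta}{n(\Lambda\Delta-1)}\le\frac{16\,\OPT}{\Lambda\Delta-1}.
\]
Hence some sparse set of at most $b$ nodes dominates at least
\begin{equation}\label{eq:random}
\Bigl(1-e^{-\min\{\tau,2\}}-\frac{16}{\Lambda\Delta-1}\Bigr)\OPT
\end{equation}
nodes. This proves the first claim.

Now let $\Lambda=1/2$. If $\tau\ge1.46$, we use \eqref{eq:random} and $1-e^{-1.46}>0.767>1/1.31$. Otherwise, \eqref{eq:opt} shows that an optimal profile $S^*$ has $m(S^*)\le(0.23+O(1/\Delta))\OPT$. Starting from $S^*$, repeatedly delete a node with $k>\Delta/2-1$ neighbors in the current set, until the set is sparse. Such a deletion removes $k$ edges from the set and loses at most $\Delta-k\le(1+O(1/\Delta))k$ dominated nodes. So the final set dominates at least $(0.77-O(1/\Delta))\OPT$ nodes.
\end{proof}

\paragraph{Lower Bound}
We construct a graph in which only special nodes, the hubs, dominate more efficiently than random nodes. The hubs lie in large cliques. If many hubs are blue, one of their agents is drawn away to a node with fewer blue neighbors.

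\begin{theorem}\label{thm:largelb}
For every $\epsilon>0$ there is $\Lambda_0>0$ such that, for every $\Lambda\le\Lambda_0$, there are games on $\delta$-regular graphs, with both $\delta$ and $n/\delta$ arbitrarily large, that satisfy $\PoS(G,b,\Lambda)\ge\frac e{e-1}-\epsilon$.
\end{theorem}
\begin{proof}
Fix an integer $L\ge4$ and let $\Lambda\le\Lambda_0:=1/(2L^6)$. Let $q$ be a large multiple of $L^5$, and set $\delta=Lq$ and $\nu=q(\delta-2q)=(L-2)q^2$. Note that
\begin{equation}\label{eq:peak}
\Lambda(\delta+1)\le q/L^5.
\end{equation}

\emph{A random graph.} For large $q$ there is a graph $H$ on $\nu$ nodes, with all degrees in $[\delta-2q,\delta-1]$, in which every node set $X$ has at most
\begin{equation}\label{eq:H}
\nu\bigl(1-e^{-\delta|X|/\nu}+1/L\bigr)
\end{equation}
neighbors outside $X$. To see this, include each edge independently with probability $\pi=(\delta-q)/\nu$. By the Chernoff bound, a given degree is out of range with probability $e^{-\Omega(q)}$, and there are $O(q^2)$ nodes. Since $\pi=(1-1/L)\delta/\nu$ and $\delta/\nu\to0$, we have $1-\pi\ge e^{-\delta/\nu}$ for large $q$. So the number of neighbors outside a fixed set $X$ is binomial, with at most $\nu$ trials and mean at most $\nu(1-e^{-\delta|X|/\nu})$. By Hoeffding's inequality it exceeds \eqref{eq:H} with probability at most $e^{-2\nu/L^2}=e^{-\Omega(q^2)}$. There are only $e^{O(q\log q)}$ sets with $|X|\le\delta$. For larger sets, $\delta|X|/\nu>L$, so \eqref{eq:H} exceeds $\nu$. A union bound shows that $H$ exists.

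\emph{The game.} Call the nodes of $H$ \emph{ordinary}. Add a clique of $q$ \emph{hubs}. Partition the ordinary nodes into $q$ parts of size $\delta-2q$, and join each hub to all nodes of its own part. Then partition the hubs into $L^4$ \emph{groups} of equal size. For each group add $q$ new nodes, called \emph{lures}, and join them to all hubs of the group. The resulting graph $G_0$ is connected. Its hubs have degree $\delta-1$, its lures have degree $q/L^4$, and its ordinary nodes have degrees in $[\delta-2q+1,\delta]$.

Take $2\delta$ copies of $G_0$. For each node of $G_0$, of degree $d$ say, put a $(\delta-d)$-regular graph on its $2\delta$ copies, and choose this graph to be connected if the node is a lure. Circulant graphs serve this purpose. We obtain a connected $\delta$-regular graph $G$. Let $b=2\delta q$ be the total number of hubs. There are $L^4b$ lures, and
\[
n=b(\delta-2q)+(L^4+1)b\ge b\delta/2.
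\]
Coloring exactly the hubs blue shows that $\OPT=n$.

\emph{In every SE, at most $3b/L$ hubs are blue.} Let $S$ be a profile with more than $3b/L$ blue hubs. The cliques with at most $q/L$ blue hubs contain at most $b/L$ blue hubs in total. Each ordinary node is adjacent to exactly one hub, so at most $b/q\le b/L$ hubs have more than $q$ blue ordinary neighbors. Choose a blue hub $v$ of neither kind. As $v$ has $2q$ neighbors that are not ordinary,
\[
q/L\le k_S(v)\le3q.
\]

Call a group \emph{rich} if at least a $1/L$-fraction of it is blue. The other groups contain at most $b/L$ blue hubs, so at least a $1/L$-fraction of all groups is rich. Hence at least $L^3b$ lures have at least $q/L^5$ blue neighbors. At most $b$ of these lures are blue. Also, at most $b\delta/(q/L)=L^2b$ nodes of $G$ have $q/L$ or more blue neighbors. Since $L^3>L^2+1$, there is a red lure $w$ with
\[
q/L^5\le k_S(w)<q/L\le k_S(v).
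\]

Swap the agents on $v$ and $w$. Let $a=1$ if these nodes are adjacent and $a=0$ otherwise. For the blue agent, the number of nodes of her color in her closed neighborhood falls from $k_S(v)+1$ to $k_S(w)+1-a\ge q/L^5$. For the red agent, it falls from $\delta+1-k_S(w)$ to $\delta+1-k_S(v)-a\ge\delta-3q\ge q$. Both fractions strictly decrease, and by \eqref{eq:peak} both remain at least $\Lambda$. So the swap is profitable, and $S$ is not a SE.

\emph{The value of a SE.} Let $S$ be a SE. At most $(L^4+2)b$ nodes are blue or not ordinary. Every other non-segregated node is a red ordinary node with a blue neighbor. At most $3b\delta/L$ such nodes are adjacent to a blue hub. At most $2qb=2b\delta/L$ are adjacent to a blue node in another copy of $G_0$. The rest have a blue neighbor in their own copy of $H$. The copies of $H$ contain at most $q$ blue nodes on average, so by \eqref{eq:H} and concavity the number of these remaining nodes is at most $2\delta\nu(1-e^{-\delta q/\nu}+1/L)$. Using $b\delta\le2n$ and $2\delta\nu\le n$, we get
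\[
\frac{\DoI(S)}{\OPT}\le1-e^{-L/(L-2)}+\frac{11}L+\frac{2(L^4+2)}\delta.
\]
The right-hand side is arbitrarily close to $1-1/e$ if we choose first $L$ and then $q$ large enough. Both $\delta$ and $n/\delta\ge b/2$ tend to infinity with $q$.
\end{proof}

\section{Conclusion and Future Work}

For tolerant agents on a regular graph, some equilibrium always achieves more than half of the optimal degree of integration. If the degrees may differ by one, this remains true for $\Lambda\ge\lambda_\Delta$, while for every smaller peak the loss can be a factor of about $\sqrt\Delta/2$. So a relaxation of regularity that is harmless for existence and convergence can matter greatly for the quality of equilibria.

Several questions remain. We do not know the exact worst case for a fixed peak. For $\Lambda=1/2$, in particular, we have no reason to believe that the constant $1.31$ is tight. We also do not know how quickly the worst case falls from $2$ towards $e/(e-1)$ as $\Lambda\Delta$ grows, or whether the term $\Delta/n$ in Theorem~\ref{thm:large} is needed. Finally, our upper bounds are existential. The rule in Theorem~\ref{thm:below} tests whether a set extends to an independent $b$-set, which is hard in general. The test is trivial for $b\le n/(\Delta+1)$, where every independent set of at most $b$ nodes extends. It would be interesting to obtain the same guarantees in polynomial time for every $b$.

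\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2021)]{AEGISV21}
A.~Agarwal, E.~Elkind, J.~Gan, A.~Igarashi, W.~Suksompong, and A.~A. Voudouris.
Schelling games on graphs. \emph{Artif. Intell.}, 301:103576, 2021.

\bibitem[Bil\`o et~al.(2020)]{BBLM20}
D.~Bil\`o, V.~Bil\`o, P.~Lenzner, and L.~Molitor.
Topological influence and locality in swap Schelling games. In \emph{MFCS 2020}, pages 15:1--15:15, 2020.

\bibitem[Bil\`o et~al.(2022)]{BBLM22}
D.~Bil\`o, V.~Bil\`o, P.~Lenzner, and L.~Molitor.
Tolerance is necessary for stability: Single-peaked swap Schelling games. In \emph{IJCAI 2022}. arXiv:2204.12599.

\bibitem[Brinkmann and Van~Overberghe(2026)]{BV26}
G.~Brinkmann and S.~Van Overberghe.
Bounds for the ratio between the independent domination number and the domination number. arXiv:2606.16698, 2026.

\bibitem[Caro et~al.(1996)]{CST96}
Y.~Caro, A.~Seb\H{o}, and M.~Tarsi.
Recognizing greedy structures. \emph{J. Algorithms}, 20:137--156, 1996.

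\bibitem[Caro et~al.(1998)]{CER98}
Y.~Caro, M.~N. Ellingham, and J.~E. Ramey.
Local structure when all maximal independent sets have equal weight. \emph{SIAM J. Discrete Math.}, 11(4):644--654, 1998.

\bibitem[Case et~al.(2017)]{CHLL17}
B.~M. Case, S.~T. Hedetniemi, R.~C. Laskar, and D.~J. Lipman.
Partial domination in graphs. arXiv:1705.03096, 2017.

\bibitem[Chauhan et~al.(2018)]{CLM18}
A.~Chauhan, P.~Lenzner, and L.~Molitor.
Schelling segregation with strategic agents. In \emph{SAGT 2018}, pages 137--149, 2018.

\bibitem[Cho et~al.(2021)]{CCP21}
E.-K. Cho, I.~Choi, and B.~Park.
On independent domination of regular graphs. arXiv:2107.00295, 2021.

\bibitem[Echzell et~al.(2019)]{E+19}
H.~Echzell, T.~Friedrich, P.~Lenzner, L.~Molitor, M.~Pappik, F.~Sch\"one, F.~Sommer, and D.~Stangl.
Convergence and hardness of strategic Schelling segregation. In \emph{WINE 2019}, pages 156--170, 2019.

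\bibitem[Feige(1998)]{Feige98}
U.~Feige.
A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4):634--652, 1998.

\bibitem[Friedrich et~al.(2023)]{FLMS23}
T.~Friedrich, P.~Lenzner, L.~Molitor, and L.~Seifert.
Single-peaked jump Schelling games. arXiv:2302.12107, 2023.

\bibitem[Knor et~al.(2021)]{KST21}
M.~Knor, R.~\v{S}krekovski, and A.~Tepeh.
Domination versus independent domination in regular graphs. \emph{J. Graph Theory}, 2021. arXiv:2010.13467.

\bibitem[Narayanan et~al.(2023)]{NSV23}
L.~Narayanan, Y.~Sabbagh, and A.~A. Voudouris.
Diversity-seeking jump games in networks. arXiv:2305.17757, 2023.

\bibitem[Schelling(1971)]{Schelling71}
T.~C. Schelling.
Dynamic models of segregation. \emph{J. Math. Sociol.}, 1(2):143--186, 1971.

\end{thebibliography}
\end{document}
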